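\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}

\def\bb{\mathbf{b}}\def\bu{\mathbf{u}}\def\bx{\mathbf{x}}
\def\be{{\boldsymbol{\beta}}}\def\m{{\boldsymbol{\mu}}}
\def\n{{\boldsymbol{\nu}}}\def\bxi{{\boldsymbol{\xi}}}
\def\cA{\mathcal{A}}\def\cK{\mathcal{K}}\def\cT{\mathcal{T}}
\def\E{\mathbb{E}}\def\Pb{\mathbb{P}}\def\Q{\mathbb{Q}}
\def\norm#1{\|#1\|}\def\ip#1{\langle#1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{\Large\bfseries The latent overlapping group lasso truncates a branching hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Latent Overlapping Group (LOG) lasso is recommended for hierarchical
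sparsity because, on a path graph, it treats deep and shallow variables alike.
We ask which variables it keeps when the hierarchy branches. Consider its
proximal operator with the standard weights and parameter $\lambda$, on a
complete $q$-ary tree with $h$ levels and $N$ nodes, at an input with
independent Gaussian entries of any fixed mean. We prove that the operator acts
as a truncation at level
$\ell=(1-\lambda^2/\gamma)h-\frac{5}{2\theta\gamma}\log h$ whenever
$0<\lambda^2<\gamma$, where $\gamma$ and $\theta$ are explicit constants of a
branching random walk. Up to constant factors, the expected squared norm of the
output is $q^\ell$, the expected number of active groups is $hq^\ell$, and the
expected support size is $h^2q^\ell$. For standard Gaussian input on the binary
tree, the last quantity is about $N^{1-0.271\lambda^2}(\log N)^{0.713}$. Hence
only a vanishing fraction of the variables is selected, however strong the
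signal and however small the penalty. We also show that no choice of weights
lets LOG both reject noise and retain a signal of fixed strength on these trees,
whereas the group lasso with overlaps does both.
\end{abstract}

\section{Introduction}
Structured regularizers let a statistical model select variables according to a
known pattern. In hierarchical sparsity, the pattern is a directed acyclic graph
(DAG), and a variable may enter the model only together with its ancestors. Two
convex penalties are commonly used for this purpose: the Group Lasso (GL) with
overlaps \cite{zry,jmob} and the Latent Overlapping Group (LOG) lasso
\cite{jov,ojv}. This paper determines how far down a branching hierarchy the LOG
penalty reaches. We first define the two penalties and then explain where the
question comes from.

\subsection{Hierarchical sparsity on a tree}
Let $\cT$ be a rooted tree with $N$ nodes and one variable per node. For a node
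$v$, let $g(v)$ be its set of ancestors and $D(v)$ its set of descendants, both
including $v$. The \emph{level} of $v$ is $|v|=|g(v)|$, so the root has level
one. Given weights $w_v>0$, the penalties are
\[
\Omega_{\rm GL}(\be)=\sum_v\norm{\be_{D(v)}},\qquad
\Omega_{\rm LOG}(\be)=\min\Big\{\sum_v w_v\norm{\n^{(v)}}:\
\sum_v\n^{(v)}=\be,\ \supp\n^{(v)}\subseteq g(v)\Big\}.
\]
We call $w_v=|g(v)|^{1/2}$ the \emph{standard weights}. From now on
$\be=\mathbf{prox}_{\lambda\Omega_{\rm LOG}}(\bb)$. That is,
$\be=\sum_v\n^{(v)}$, where the latent vectors solve
\begin{equation}\label{eq:prox}
\min\Big\{\lambda\sum_vw_v\norm{\n^{(v)}}
+\frac12\Big\|\sum_v\n^{(v)}-\bb\Big\|^2:\ \supp\n^{(v)}\subseteq g(v)\Big\}.
\end{equation}
The set of \emph{active groups} is $\cA=\{v:\n^{(v)}\ne0\}$.

\subsection{Which deep variables does LOG keep?}
Yan and Bien \cite{yb} proved that on a path graph the shrinkage applied by GL
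grows with depth, while that of LOG does not. Zhang, Liu and Davanloo Tajbakhsh
\cite{zld} give this as a reason to prefer LOG for deep hierarchies, and they
develop an ADMM algorithm for \eqref{eq:prox} on general DAGs. Their test
problems use standard weights and a Gaussian vector $\bb$, and their test graphs
include a binary tree and the same tree with its edges reversed. They measure
how fast the solution is reached. We ask what that solution looks like, and
whether it has the property for which the penalty was chosen.

Let $\cT_h$ be the complete $q$-ary tree with $h$ levels, where $q\ge2$.
Throughout the paper,
\begin{equation}\label{eq:model}
b_v=a+\xi_v,\qquad \xi_v\ \text{independent standard Gaussian},\qquad a\ge0 .
\end{equation}
The case $a=0$ is the input of \cite{zld}. For $a>0$, every variable carries a
signal of the same strength. Problem \eqref{eq:prox} is equivariant under sign
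changes, so the signal may also have arbitrary signs. For $t<1/2$, put
\[
\Lambda(t)=\log\E e^{tb_v^2}=-\tfrac12\log(1-2t)+\frac{a^2t}{1-2t}.
\]
The function $t\Lambda'(t)-\Lambda(t)$ increases from $0$ to $\infty$ on
$(0,1/2)$. We may therefore define $\theta\in(0,1/2)$, $\gamma>1$ and $\kappa$ by
\begin{equation}\label{eq:const}
\theta\Lambda'(\theta)-\Lambda(\theta)=\log q,\qquad
\gamma=\Lambda'(\theta),\qquad \kappa=\frac5{2\theta}.
\end{equation}

\subsection{Contributions}
1. For $0<\lambda^2<\gamma$, we locate to within a bounded number of levels the
depth at which the proximal operator stops passing its input. We also find the
exact orders of the squared norm of the output, the number of active groups and
the support size (Theorem~\ref{thm:main}). The depth has a logarithmic
correction with coefficient $5/2$, rather than the $3/2$ known for the maximum
of a branching random walk.

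2. On every tree of bounded degree, we bound the same quantities in terms of the
number of nodes whose height exceeds a fixed multiple of their level
(Theorem~\ref{thm:trees}).

3. We show that reweighting does not remove the effect. For arbitrary weights on
$\cT_h$, if LOG retains a fixed fraction of the energy of a signal, then it also
retains a fixed fraction of the energy of pure noise
(Theorem~\ref{thm:weights}). GL has no such limitation
(Proposition~\ref{prop:gl}), so the comparison made on paths is reversed.

\subsection{Related work}
The closest result is \cite[Propositions 1 and 2]{yb}, which concerns path
graphs. Obozinski et al.\ \cite{ojv} discuss how the weights affect which groups
can be selected, and they prove consistency in fixed dimension. Percival
\cite{perc} and Rao et al.\ \cite{rrn} give upper bounds on estimation error and
sample size by controlling the noise in all groups at once. To our knowledge,
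none of the quantities in Theorem~\ref{thm:main} has been determined before,
even at the level of the exponent of $N$.

Several of our tools are borrowed. Lemma~\ref{lem:flow} is the known dual
description of the LOG penalty \cite{ojv,villa}. Stein's formula \cite{stein}
was linked to the number of variables selected by the lasso in \cite{zht}, and
was used to bound that number in \cite{bz}; Lemma~\ref{lem:stein} adapts this
idea. The sums of $b_i^2$ along root paths form a branching random walk. Its
maximum at level $k$ is close to $\gamma k-\frac3{2\theta}\log k$
\cite{big,abr,hs}, a correction first found by Bramson \cite{bram} for branching
Brownian motion. We use the change of measure and the truncated moment method of
that literature, with random walk estimates from A\"id\'ekon and Shi
\cite{as10,as14}. The shape of the barrier in Lemma~\ref{lem:upper} is also
standard there, with $3/2$ in place of $5/2$; see \cite{mal}. Maxima of path
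sums on trees appear in the detection problem of \cite{achz}. The new step here
is to estimate the \emph{Euclidean distance} from the input to the set of
vectors that obey all the path constraints. This distance is not governed by the
single largest path.

\medskip\noindent\textbf{Notation.}
The norm $\norm{\cdot}$ is Euclidean, and $\bx_U$ is $\bx$ with the entries
outside $U$ set to zero. We write $X_i=b_i^2$ and $T_v=\sum_{i\in g(v)}X_i$.
The positive constants $c,C$ may change from line to line. They depend only on
$q$ and $a$, and also on $\lambda$ in statements where $\lambda$ is fixed. We
write $x\asymp y$ for $cy\le x\le Cy$.

\medskip
Section~\ref{sec:flow} recasts \eqref{eq:prox} as a flow problem.
Section~\ref{sec:analysis} states the main results, and Section~\ref{sec:app}
applies them in two comparisons. Section~\ref{sec:end} concludes. The longer
proofs are in the appendices.

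\section{The proximal operator of the LOG as a flow problem}\label{sec:flow}
Call $\omega_v=\lambda^2w_v^2$ the \emph{budget} of $v$. For any positive
budgets, define
\[
\cK(\omega)=\Big\{\bu:\ \sum_{i\in g(v)}u_i^2\le\omega_v\ \text{ for all }v\Big\}.
\]
A vector $\m\ge0$ sends a mass $\mu_v$ from the root to each node $v$. The
\emph{flow} through node $i$ is then $m_i=\sum_{v\in D(i)}\mu_v$. Put
\begin{equation}\label{eq:Phi}
\Phi(\m)=\sum_iX_i\frac{m_i}{1+m_i}-\sum_v\omega_v\mu_v .
\end{equation}

\begin{lemma}\label{lem:flow}
The vector $\bu=\bb-\be$ is the projection of $\bb$ onto $\cK(\omega)$, and
\[
\norm{\be}^2=\dist^2(\bb,\cK(\omega))=\max_{\m\ge0}\Phi(\m).
\]
If no entry of $\bb$ vanishes, then the maximizer $\m$ and the solution of
\eqref{eq:prox} are unique, and
\begin{equation}\label{eq:kkt}
\n^{(v)}=\mu_v\bu_{g(v)},\qquad \beta_i=\frac{m_i}{1+m_i}\,b_i,\qquad
\ip{\bu,\be}=\sum_v\omega_v\mu_v .
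\end{equation}
In particular, $\cA=\{v:\mu_v>0\}$ and $\supp\be=\bigcup_{v\in\cA}g(v)$.
\end{lemma}

\begin{proof}
Latent vectors solve \eqref{eq:prox} exactly when $\bu=\bb-\sum_v\n^{(v)}$ lies
in $\cK(\omega)$ and $\n^{(v)}=\mu_v\bu_{g(v)}$, where $\mu_v\ge0$ vanishes
unless $\norm{\bu_{g(v)}}^2=\omega_v$. These are the KKT conditions for
minimizing $\norm{\bb-\bu}^2$ over $\cK(\omega)$, a problem with the Slater
point $0$. Its Lagrangian
$\norm{\bb-\bu}^2+\sum_im_iu_i^2-\sum_v\omega_v\mu_v$ is minimized at
$u_i=b_i/(1+m_i)$, where it equals $\Phi(\m)$. Strong duality and complementary
slackness give the formulas. If every $b_i\neq0$, the projection determines
every $m_i$. It then determines $\mu_v$, which is $m_v$ minus the flows through
the children of $v$.
\end{proof}

Thus every feasible $\bu$ bounds $\norm{\be}^2$ from above, and every flow
bounds it from below. Under \eqref{eq:model}, almost surely no entry of $\bb$
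vanishes.

\section{Analysis of the selected variables}\label{sec:analysis}
\subsection{Location of the cutoff}
We begin with two estimates on a tree with $k$ levels. Together they identify
$\gamma k-\kappa\log k$ as the leaf budget at which the expected squared
distance is of order one. Fix $c_0\ge0$ such that
$\gamma j/2+c_0\ge\kappa\log(1+j)$ for all $j\ge0$.

\begin{lemma}\label{lem:upper}
For every $k\ge1$, we have $\E\dist^2(\bb,\cK(\omega))\le C$ in each of the
following cases.

(a) The tree is $\cT_k$, and
$\omega_v\ge\gamma|v|-\kappa\log\frac{k+1}{k+1-|v|}+c_0$ for all $v$.

(b) The tree has at most $k$ levels and at most $q$ children per node, and
$\omega_v\ge\gamma k$ for all $v$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\begin{lemma}\label{lem:lower}
There is a constant $c_1$ such that the following holds for all large $k$. If
every leaf of $\cT_k$ has budget at most $\gamma k-\kappa\log(1+k)-c_1$, then
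$\E\dist^2(\bb,\cK(\omega))\ge c$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

Applying these estimates to the bottom subtrees of a larger tree gives the order
of the distance. Let $\bar k(B)=(B+\kappa\log B)/\gamma$.

\begin{lemma}\label{lem:energy}
Fix $0<\lambda^2<\gamma$. Give $\cT_n$ the budgets
$\omega_v=B-\lambda^2(n-|v|)$, where $B\ge\lambda^2n$. There is a constant $L_0$
such that, whenever $B\ge L_0$ and $n-\bar k(B)\ge L_0$,
\[
\E\dist^2(\bb,\cK(\omega))\asymp q^{\,n-\bar k(B)}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:energy}.\end{proof}

A vector of small norm may still have a large support. The next lemma relates
the two quantities for the output of the proximal operator.

\begin{lemma}\label{lem:stein}
Consider a tree with $h$ levels and at most $q$ children per node, with any
positive budgets, and let $R=\E\norm{\be}^2$. Then
\[
\E|\cA|\le Ch(1+R),\qquad \E|\supp\be|\le Ch^2(1+R),\qquad
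(\E\ip{\bb,\be})^2\le CR\,(1+\E|\supp\be|).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:stein}.\end{proof}

\begin{theorem}\label{thm:main}
Consider $\cT_h$ with the standard weights and the input \eqref{eq:model}. Fix
$0<\lambda^2<\gamma$, and let
\[
\ell=\Big(1-\frac{\lambda^2}\gamma\Big)h-\frac5{2\theta\gamma}\log h,
\qquad\text{so that}\qquad
q^\ell\asymp N^{1-\lambda^2/\gamma}(\log N)^{-\frac{5\log q}{2\theta\gamma}} .
\]
The following statements hold for all large $h$.

(i) $\E\norm{\be}^2\asymp q^\ell$, \ $\E|\cA|\asymp hq^\ell$, \ and \
$\E|\supp\be|\asymp h^2q^\ell$.

(ii) If $|v|=\ell-r$ with $r\ge0$, then $1-Cq^{-r}\le\beta_v/b_v\le1$ with
probability at least $1-C\exp(-cq^r)$.

(iii) If $|v|=\ell+r$ with $r\ge0$, then $\E\beta_v^2\le Cq^{-r}$ and
$\Pb(\beta_v\ne0)\le Chq^{-r}$.

\noindent If instead $\lambda^2>\gamma$, the three expectations in (i) are
bounded uniformly in $h$.
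\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\begin{remark}
The coefficient $5/2$ has an informal explanation, which the proofs do not rely
on. Suppose that a path of length $k$ exceeds its budget by a constant. It can
be repaired by changing each entry by about $1/k$, at a squared cost of about
$1/k$. A cost of order one therefore needs about $k$ nearly disjoint violating
paths. Asking for $k$ such paths instead of one lowers the attainable sum by a
further $\theta^{-1}\log k$, which turns $3/2$ into $5/2$. Having $k$ paths of
length $k$ in each bottom subtree also accounts for the factors $h$ and $h^2$
in (i).
\end{remark}

\subsection{Other trees and other weights}
An upper bound survives without any symmetry of the tree. Let $H(v)$ be the
number of levels of the subtree $D(v)$. Call $v$ \emph{tall} if
$\gamma H(v)>\lambda^2|v|$.

\begin{theorem}\label{thm:trees}
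Consider a tree with $h$ levels, at most $q$ children per node and $\tau$ tall
nodes. With the standard weights and any $\lambda>0$,
\[
\E\norm{\be}^2\le C(1+\tau),\qquad \E|\cA|\le Ch(1+\tau),\qquad
\E|\supp\be|\le Ch^2(1+\tau).
\]
\end{theorem}

\begin{proof}
Every ancestor of a tall node is tall. The remaining nodes thus form at most
$1+q\tau$ subtrees. In such a subtree, with root $v$, every budget is at least
$\lambda^2|v|\ge\gamma H(v)$. Set $\bu=0$ on the tall nodes, at an expected cost
of $(1+a^2)\tau$, and use Lemma~\ref{lem:upper}(b) in each subtree. This proves
the first bound, and Lemma~\ref{lem:stein} gives the other two.
\end{proof}

On $\cT_h$ we have $\tau\le CN^{\gamma/(\gamma+\lambda^2)}$. So the expected
fraction of selected variables tends to zero for every fixed $\lambda>0$,
including the critical value $\lambda^2=\gamma$. One can keep more variables by
letting the weights grow more slowly. The next theorem shows that the penalty
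then fails to reject noise.

\begin{theorem}\label{thm:weights}
Consider $\cT_h$ with any $\lambda>0$ and any deterministic positive weights.
Let $R_a=N^{-1}\E\norm{\be}^2$ under \eqref{eq:model}, and let $R_0$ be the same
quantity for pure noise. Then
\[
R_a\le C\big(R_0^{\,\eta}+N^{-1}\big),\qquad
\eta=\frac{\log q}{2\log q+\gamma},
\]
where $\gamma$ is computed for the mean $a$, and $C$ depends only on $q$ and $a$.
\end{theorem}

\begin{proof}
Let $1\le k\le h$, and let $M$ be the number of nodes with $\omega_v<\gamma k$.
Every $\bu\in\cK(\omega)$ has $|u_v|\le\sqrt{\omega_v}$. Hence
\[
NR_0\ge\sum_v\E(|\xi_v|-\sqrt{\omega_v})_+^2
\ge M\,\Pb\big(\xi_v\ge\sqrt{\gamma k}+1\big)\ge cMe^{-\gamma k}.
\]
Now take the input with mean $a$. The last $k$ levels form $q^{h-k}$ copies of
$\cT_k$. Set $\bu=0$ on the first $h-k$ levels, and on every copy that contains
one of the $M$ nodes. Use Lemma~\ref{lem:upper}(b) on the other copies. This
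gives $NR_a\le C(q^{h-k}+Mq^k)$, and therefore
\[
R_a\le C\big(q^{-k}+(qe^\gamma)^kR_0\big).
\]
Since $0<R_0\le1$, we may take
$k=\min\{h,\,1+\lfloor\log(1/R_0)/(2\log q+\gamma)\rfloor\}$, which proves the
claim.
\end{proof}

\section{Two applications}\label{sec:app}
\subsection{The binary tree and its reverse}
For $q=2$ and $a=0$, equation \eqref{eq:const} becomes
$\gamma-1-\log\gamma=2\log2$, with $2\theta\gamma=\gamma-1$. Thus
$\gamma\approx3.693$, and the critical penalty is $\sqrt\gamma\approx1.92$. Below
it, Theorem~\ref{thm:main} gives
\[
\E|\supp\be|\asymp N^{1-\lambda^2/\gamma}(\log N)^{2-5\log2/(\gamma-1)},
\]
where $1/\gamma\approx0.271$ and the exponent of the logarithm is about $0.713$.

Now reverse the edges. In a DAG with a single sink, such as the reversed tree or
a path, the ancestor group of the sink contains every node. With the standard
weights this forces $\norm{\bb-\be}^2\le\lambda^2N$. For any $t>0$, at most
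$\lambda^2N/t^2$ nodes with $|b_v|>t$ can then be set to zero. Also,
$\Pb(|b_v|\le t)\le t$. Taking $t=\lambda^{2/3}$ shows that the expected fraction
of zeros is at most $2\lambda^{2/3}$, for every $N$. So for a small fixed
$\lambda$ and a large depth, LOG selects almost all of the reversed tree and
almost none of the tree itself.

These statements are asymptotic in the depth. The particular instance in
\cite{zld} has $h=7$ and $\lambda=0.1$. Its leaf budget $\lambda^2h=0.07$ is far
too small for them to apply.

\subsection{Group lasso with overlaps vs.\ LOG in denoising}
By Theorem~\ref{thm:weights}, any sequence of LOG penalties on $\cT_h$ with
$R_0\to0$ also has $R_a\to0$. Its risk per coordinate for estimating the mean in
\eqref{eq:model} then tends to $a^2$, which is the risk of the zero estimator.
The GL penalty behaves differently.

\begin{proposition}\label{prop:gl}
Let $\be^{\rm GL}=\mathbf{prox}_{\lambda\Omega_{\rm GL}}(\bb)$ on $\cT_h$. Then
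$\norm{\bb-\be^{\rm GL}}\le4\lambda\sqrt N$ for every $\bb$. If $a=0$ and
$\lambda^2\ge(4q+2)\log2$, then $\E\norm{\be^{\rm GL}}^2\le3$ for every $h$.
\end{proposition}

\begin{proof}
By optimality, $\bb-\be^{\rm GL}$ is a sum over $v$ of vectors supported on
$D(v)$, each of norm at most $\lambda$. The vectors belonging to one level are
orthogonal. So the sum has norm at most
$\lambda\sum_{j=1}^hq^{(j-1)/2}\le4\lambda\sqrt N$.

By \cite{jmob}, $\be^{\rm GL}$ is obtained by applying group soft thresholding
once to each $D(v)$, with children before parents. Thus $\norm{\be^{\rm GL}}$ is
the value at the root of the recursion
\[
Y_v=\Big(\big(b_v^2+\textstyle\sum_{i\text{ child of }v}Y_i^2\big)^{1/2}-\lambda\Big)_+ .
\]
We have $Y_v^2\le(b_v^2+\sum_iY_i^2-\lambda^2)_+$. If $\E e^{Y_i^2/4}\le2$ for
all children $i$ of $v$, then independence gives
$\E e^{Y_v^2/4}\le1+e^{-\lambda^2/4}2^{q+1/2}\le2$. By induction this holds at
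the root, and Jensen's inequality gives
$\E\norm{\be^{\rm GL}}^2\le4\log2<3$.
\end{proof}

With one fixed $\lambda$, GL therefore has bounded total risk under pure noise,
and risk at most $(1+4\lambda)^2$ per coordinate for every $a$.

\section{Concluding remarks}\label{sec:end}
The even treatment of depth by the LOG penalty on a path does not extend to
branching trees. A node near the root belongs to many active groups and is
barely shrunk. The budget it leaves unused is spent on the lower levels, which
are almost entirely removed. On complete trees we located the resulting cutoff
up to a bounded number of levels, and we showed that no reweighting avoids the
loss while still rejecting noise. For computation, only an expected fraction
$N^{-\lambda^2/\gamma+o(1)}$ of the latent blocks updated by the ADMM of
\cite{zld} is nonzero at the solution when $\lambda^2<\gamma$. We have not
determined the leading constants in Theorem~\ref{thm:main}, or the exact support
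size at $\lambda^2=\gamma$.

\appendix
\section{Random walk estimates}\label{app:rw}
Put $V_v=\theta(\gamma|v|-T_v)$ and $\varphi(j)=\frac52\log(1+j)$. Let
$Y=\theta(\gamma-X_v)$. By \eqref{eq:const}, $q\E e^{-Y}=1$ and
$\E[Ye^{-Y}]=0$. Under a probability $\Q$, let $(S_j)_{j\ge0}$ be a random walk
started at $0$ with step law $q\E[e^{-Y};Y\in\cdot\,]$. Its steps are centered
and have finite positive variance. For a root path $v_1,\dots,v_j$ and a
measurable $G\ge0$, the definition gives the many-to-one formula
\begin{equation}\label{eq:mto}
q^j\,\E\,G(V_{v_1},\dots,V_{v_j})=\E_\Q\big[e^{S_j}G(S_1,\dots,S_j)\big].
\end{equation}

We quote three facts. They hold for every centered walk with finite positive
variance, and hence also for $-S$. By \cite[(A.1) and (A.3)]{as10}, for $j\ge0$
and $x\ge0$,
\begin{equation}\label{eq:basic}
\sup_y\Q(y\le S_j\le y+1)\le\frac C{\sqrt{1+j}},\qquad
\Q\Big(\min_{i\le j}S_i\ge-x\Big)\le\frac{C(1+x)}{\sqrt{1+j}} .
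\end{equation}
By \cite[Lemma 2.5]{as14}, there is a constant $K_0$ such that, for all large $k$,
\begin{equation}\label{eq:AS}
\Q(E_k)\ge ck^{-3/2},\qquad
E_k=\Big\{\min_{i\le k/2}S_i\ge0,\ \min_{k/2<i\le k}S_i\ge\varphi(k),\
S_k\le\varphi(k)+K_0\Big\}.
\end{equation}

Let $F_1$ be an event determined by the first $\lfloor j/3\rfloor$ of $j$ steps,
let $F_3$ be determined by the last $\lfloor j/3\rfloor$, and let $I$ be an
interval. Conditioning on these steps and applying \eqref{eq:basic} to the middle
ones gives
\begin{equation}\label{eq:blocks}
\Q(F_1\cap F_3\cap\{S_j\in I\})\le C(1+|I|)(1+j)^{-1/2}\,\Q(F_1)\,\Q(F_3).
\end{equation}

Call a function $\psi$ on $\{0,\dots,j\}$ \emph{slow} if $\psi(0)=0$ and
$|\psi(i)-\psi(i')|\le\varphi(|i-i'|)$ for all $i,i'$. Estimates for barriers of
this kind are well known \cite{pp,mal}. We derive the versions that we need.

\begin{lemma}\label{lem:rw}
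(a) For every slow $\psi$, every $j\ge0$ and all $x,y\ge0$,
\[
\Q\big(S_i-\psi(i)+x\ge0\ \ \forall i\le j,\ \ S_j-\psi(j)+x\in[y,y+1]\big)
\le\frac{C(1+x)^2(1+y)^2}{(1+j)^{3/2}} .
\]
(b) There is a constant $K$ such that, for all large $k$,
\[
\Q\big(S_i\ge\varphi(i)-K\ \ \forall i\le k,\ \ S_k\le\varphi(k)+K\big)\ge ck^{-3/2}.
\]
\end{lemma}

\begin{proof}
(a) We first show that
\begin{equation}\label{eq:logbar}
\Q\big(S_i\ge-x-\varphi(i)\ \ \forall i\le j\big)\le C(1+x)^2(1+j)^{-1/2}.
\end{equation}
On this event, let $r\le j$ be a time at which the walk attains its minimum, and
put $z=x+\varphi(r)$. Then $S_r\in[-z,0]$. For $i\le r$ we have $S_i\ge-z$ and
$S_{r-i}-S_r\ge0$. For $i\le j-r$ we have $S_{r+i}-S_r\ge0$. By \eqref{eq:basic}
and \eqref{eq:blocks}, the probability in \eqref{eq:logbar} is at most
\[
C\sum_{r=0}^j\frac{(1+x+\varphi(r))^2}{(1+r)^{3/2}(1+j-r)^{1/2}} .
\]
Splitting this sum at $j/2$ proves \eqref{eq:logbar}. The same proof applies to
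$-S$.

On the event in (a), we have $S_i\ge-x-\varphi(i)$ and
$S_{j-i}-S_j\ge-(y+1)-\varphi(i)$ for all $i\le j$. So (a) follows from
\eqref{eq:blocks} and \eqref{eq:logbar}.

(b) Let $K\ge K_0$. If $E_k$ occurs and the event in (b) does not, then
$S_i\le\varphi(i)$ for some $i\le k/2$ with $\varphi(i)>K$. By (a) with $\psi=0$,
\[
\Q\Big(\min_{i'\le i}S_{i'}\ge0,\ S_i\le\varphi(i)\Big)
\le C(1+\varphi(i))^3(1+i)^{-3/2}.
\]
Condition on such a start, and consider the remaining $k-i$ steps. On $E_k$, the
partial sums of their first third stay above $-\varphi(i)$. Throughout their
last third, $S_{k-r}-S_k\ge-K_0$. Their total lies in a given interval of length
$K_0$. By \eqref{eq:basic} and \eqref{eq:blocks}, the conditional probability of
$E_k$ is at most $C(1+\varphi(i))k^{-3/2}$. The part of $E_k$ that is lost thus
has probability at most
\[
Ck^{-3/2}\sum_{i:\ \varphi(i)>K}(1+\varphi(i))^4(1+i)^{-3/2}.
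\]
For large $K$, this is less than half of the lower bound in \eqref{eq:AS}.
\end{proof}

\section{Proof of Lemma~\ref{lem:upper}}\label{app:upper}
(a) Larger budgets give a larger set, so we may assume equality in the
hypothesis. Let
\[
f(j)=\tfrac52\log\frac{k+1}{k+1-j},\qquad 0\le j\le k .
\]
For $i<j$ we have
$0\le f(j)-f(i)=\frac52\log(1+\frac{j-i}{k+1-j})\le\varphi(j-i)$. So $f$ is
slow, and $\omega_v\ge\gamma|v|/2$ by the choice of $c_0$.

Let $\Delta_v=T_v-\omega_v$. Call $v$ a \emph{record} if $\Delta_v>0$ and
$\Delta_v>\Delta_i$ for all $i\in g(v)\setminus\{v\}$. Define
\[
t_i=\max\{\Delta_v/T_v:\ v\in D(i)\text{ is a record}\}\in[0,1),\qquad
u_i=b_i\sqrt{1-t_i},
\]
where an empty maximum is $0$.

We claim that $\bu\in\cK(\omega)$. The constraint at $v$ is clear if
$\Delta_v\le0$. Otherwise, let $v'$ be the maximizer of $\Delta$ on $g(v)$ that
is closest to the root. It is a record, so
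\[
\sum_{i\in g(v)}u_i^2\le T_v-\sum_{i\in g(v')}X_i\frac{\Delta_{v'}}{T_{v'}}
=T_v-\Delta_{v'}\le\omega_v .
\]
This proves the claim. Next, $1-\sqrt{1-t}\le t$, and a record has
$T_v\ge\gamma|v|/2$. Bounding each maximum by a sum, we obtain
\begin{equation}\label{eq:records}
\norm{\bb-\bu}^2\le\sum_iX_it_i^2
\le\sum_{v\text{ record}}\frac{\Delta_v^2}{T_v}
\le\frac2\gamma\sum_{v\text{ record}}\frac{\Delta_v^2}{|v|}.
\end{equation}

Note that $\theta\Delta_v=f(|v|)-V_v-\theta c_0$. Suppose that $v$ is a record
at level $j$ with $\theta\Delta_v\in(x,x+1]$, where $x\ge0$ is an integer. Put
$x'=x+1+\theta c_0$. Then $V_i-f(|i|)+x'$ is nonnegative for all $i\in g(v)$,
and it is at most $1$ for $i=v$. Moreover, $V_v\le f(j)-x$. By \eqref{eq:mto}
and Lemma~\ref{lem:rw}(a), the expected number of such nodes is at most
$Ce^{f(j)-x}(1+x)^2j^{-3/2}$. Summing over $x$ and $j$ in \eqref{eq:records},
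\[
\E\norm{\bb-\bu}^2\le C\sum_{j=1}^ke^{f(j)}j^{-5/2}
=C\sum_{j=1}^k\Big(\frac1j+\frac1{k+1-j}\Big)^{5/2}\le C .
\]

(b) Embed the tree in $\cT_k$, with independent inputs at the new nodes. A
feasible vector restricts to a feasible vector, so it is enough to treat $\cT_k$
with all budgets equal to $\gamma k$. Set $\bu=0$ on the first
$k_0=\lceil c_0/\gamma\rceil$ levels, at bounded expected cost. If $k>k_0$, the
rest consists of $q^{k_0}$ copies of $\cT_{k-k_0}$. Their budgets are at least
$\gamma(k-k_0)+c_0$, so (a) applies to each of them. \qed

\section{Proof of Lemma~\ref{lem:lower}}\label{app:lower}
Take $K$ from Lemma~\ref{lem:rw}(b), and set $c_1=1+K/\theta$. Call a node $v$
\emph{admissible} if $V_i\ge\varphi(|i|)-K$ for all $i\in g(v)$. Call a leaf
\emph{good} if it is admissible and $V_v\le\varphi(k)+K$. A good leaf satisfies
\[
T_v\ge\gamma k-\kappa\log(1+k)-K/\theta\ge\omega_v+1 .
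\]
Let $Z$ be the number of good leaves, and let $Z_i$ be the number of good leaves
in $D(i)$. Put $\mu_v=\varepsilon$ on the good leaves and $\mu_v=0$ elsewhere,
so that $m_i=\varepsilon Z_i$. Since $m/(1+m)\ge m-m^2$,
\begin{equation}\label{eq:gain}
\Phi(\m)\ge\varepsilon\sum_{v\text{ good}}(T_v-\omega_v)
-\varepsilon^2\sum_iX_iZ_i^2\ge\varepsilon Z-\varepsilon^2\sum_iX_iZ_i^2 .
\end{equation}
By \eqref{eq:mto} and Lemma~\ref{lem:rw}(b),
$\E Z\ge ce^{\varphi(k)}k^{-3/2}\ge ck$. We will show that
\begin{equation}\label{eq:second}
\E\sum_iX_iZ_i^2\le Ck^2 .
\end{equation}
Taking $\varepsilon$ to be a small constant multiple of $1/k$ in \eqref{eq:gain}
then gives $\E\Phi(\m)\ge c$, and Lemma~\ref{lem:flow} finishes the proof.

The sum in \eqref{eq:second} equals $\sum T_{v\wedge v'}$, taken over ordered
pairs $(v,v')$ of good leaves, where $v\wedge v'$ is their deepest common
ancestor. This ancestor is admissible. If its level is $j$, then
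$T_{v\wedge v'}\le\gamma j+K/\theta\le Cj$. Let $P_j$ be the expected number of
pairs with $|v\wedge v'|=j$. Let $\bar Z_i$ be the conditional expectation of
$Z_i$ given the inputs on $g(i)$. Given these inputs, the subtrees of distinct
children of $i$ are independent. Therefore
\[
P_j\le\E\sum_{|i|=j}\bar Z_i^2 .
\]
This also holds for $j=k$, where $\bar Z_i=Z_i\in\{0,1\}$.

Only admissible nodes contribute to this sum. Sort those at level $j$ by the
integer $y\ge0$ for which $V_i-\varphi(j)+K\in[y,y+1)$. By \eqref{eq:mto} and
Lemma~\ref{lem:rw}(a) with $\psi=\varphi$, the expected number of nodes with a
given $y$ is at most
\[
Ce^{\varphi(j)+y}(1+y)^2j^{-3/2}.
\]
For such a node, apply \eqref{eq:mto} and Lemma~\ref{lem:rw}(a) to the remaining
$k-j$ steps. Use the slow function $\psi(r)=\varphi(j+r)-\varphi(j)$ and
$x=V_i-\varphi(j)+K$. For a good leaf, the final value of $S-\psi+x$ lies in
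$[0,2K]$. Hence
\[
\bar Z_i\le Ce^{\varphi(k)-\varphi(j)-y}(1+y)^2(k+1-j)^{-3/2}.
\]
Since $\sum_y(1+y)^6e^{-y}<\infty$, these two bounds give
\[
P_j\le Ce^{2\varphi(k)-\varphi(j)}j^{-3/2}(k+1-j)^{-3}\le Ck^5j^{-4}(k+1-j)^{-3}.
\]
Consequently,
\[
\sum_{j=1}^kjP_j\le Ck^2\sum_{j=1}^k\Big(\frac1j+\frac1{k+1-j}\Big)^3\le Ck^2,
\]
which proves \eqref{eq:second}. \qed

\section{Proof of Lemma~\ref{lem:energy}}\label{app:energy}
For $1\le k\le n$, the last $k$ levels of $\cT_n$ form $q^{n-k}$ copies of
$\cT_k$. A node at level $j$ of a copy has budget $B-\lambda^2(k-j)$. Let $d_k$
be the expected squared distance for one copy with these budgets. A feasible
vector on $\cT_n$ is feasible on each copy. Conversely, feasible vectors on the
copies, extended by zero, give a feasible vector on $\cT_n$. Hence
\begin{equation}\label{eq:sandwich}
q^{n-k}d_k\le\E\dist^2(\bb,\cK(\omega))\le q^{n-k}(d_k+1+a^2).
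\end{equation}

For the upper bound, take $k=\lfloor\bar k(B)\rfloor-L$, with an integer
constant $L$ to be chosen. If $L_0$ is large in terms of $L$, then
$1\le k\le n$ and $k+1\ge B/(2\gamma)$. Put $r=k-j$. The budget at level $j$
exceeds the one required in Lemma~\ref{lem:upper}(a) by
\[
\big[B-\gamma k+\kappa\log(k+1)-c_0\big]
+\big[(\gamma-\lambda^2)r-\kappa\log(1+r)\big].
\]
The first bracket is at least $\gamma L-\kappa\log(2\gamma)-c_0$. The second is
bounded below over $r\ge0$, because $\lambda^2<\gamma$. So the sum is
nonnegative for large $L$, and $d_k\le C$.

For the lower bound, take $k=\lceil\bar k(B)\rceil+L$. If $L_0$ is large in
terms of $L$, then $k$ is large, $k\le n$ and $1+k\le2B$. Thus
\[
\gamma k-\kappa\log(1+k)-c_1\ge B+\gamma L-\kappa\log2-c_1\ge B
\]
for large $L$, and Lemma~\ref{lem:lower} gives $d_k\ge c$. Both bounds now
follow from \eqref{eq:sandwich}. \qed

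\section{Proof of Lemma~\ref{lem:stein}}\label{app:stein}
We first bound the input on the support. An ancestor-closed set with $s\ge1$
nodes is determined by listing its nodes in breadth-first order and recording
which children of each belong to the set. So there are at most $2^{qs}$ such
sets. Let $M=\max_U(\norm{\bb_U}^2-C_0|U|)$, where $U$ ranges over all
ancestor-closed sets, including the empty one. For a large constant $C_0$,
\[
\E e^{M/4}\le1+\sum_{s\ge1}2^{qs}e^{s(\Lambda(1/4)-C_0/4)}\le2 ,
\]
and hence $\E M\le4\log2$. The same argument applies to $\bxi$. Now let
$U=\supp\be$, which is ancestor-closed by Lemma~\ref{lem:flow}, and let
$\sigma=\E|U|$. Both $\E\norm{\bb_U}^2$ and $\E\norm{\bxi_U}^2$ are at most
$C(1+\sigma)$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
(\E\ip{\bb,\be})^2\le CR(1+\sigma),\qquad (\E\ip{\bxi,\be})^2\le CR(1+\sigma).
\end{equation}
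The first of these is the third assertion of the lemma.

Next we count the active groups. The map $\bb\mapsto\be$ is Lipschitz and
monotone. Its Jacobian $J$ therefore exists almost everywhere and satisfies
$\ip{J\bx,\bx}\ge0$ for all $\bx$. Fix a point $\bb$ at which $J$ exists and no
entry vanishes, and let $v\in\cA$. For $t\ge0$, the KKT conditions at the input
$\bb+t\bu_{g(v)}$ hold with the same $\bu$ and with $\mu_v$ replaced by
$\mu_v+t$. So $J\bu_{g(v)}=\bu_{g(v)}$. The vectors $\bu_{g(v)}$ are linearly
independent: when the nodes are ordered by level, they are the columns of a
triangular matrix with diagonal entries $u_v\ne0$. Thus $J$ is the identity on a
subspace of dimension $|\cA|$. Computing the trace in an orthonormal basis
adapted to this subspace gives $\operatorname{tr}J\ge|\cA|$.

Stein's formula for Lipschitz maps \cite{stein} states that
$\E\operatorname{tr}J=\E\ip{\bxi,\be}$. Since $|U|\le h|\cA|$, it follows from
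\eqref{eq:cs} that
\[
\sigma/h\le\E|\cA|\le C\sqrt{R(1+\sigma)} .
\]
Hence either $\sigma\le1$ or $\sigma\le Ch^2R$, which is the second assertion.
Substituting it into the last display gives the first. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $\lambda^2<\gamma$, and put $B=\lambda^2h$. Then $h-\bar k(B)$ differs from
$\ell$ by a constant, and $\ell\asymp h$.

\emph{The norm and the upper bounds.}
Lemma~\ref{lem:energy} with $n=h$ gives $\E\norm{\be}^2\asymp q^\ell$.
Lemma~\ref{lem:stein} then gives $\E|\cA|\le Chq^\ell$ and
$\E|\supp\be|\le Ch^2q^\ell$. By symmetry, the $q^{j-1}$ entries of $\be$ at
level $j$ have the same law. At most $|\cA|$ of them are nonzero. This proves
(iii).

\emph{The flow above the cutoff.}
Let $|v|=\ell-r$. For $\m'\ge0$ supported on $D(v)$, let $\Psi(\m')$ be the
function \eqref{eq:Phi} with both sums restricted to $D(v)$. Write $|\m'|$ for
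the total mass of $\m'$. For $L\ge0$, define
\[
W(L)=\max_{\m'\ge0}\big\{\Psi(\m')-L|\m'|\big\},
\]
and let $\m^0$ attain $W(0)$. Then $W(L)\ge W(0)-L|\m^0|$.

Let $\m$ maximize $\Phi$. When the entries outside $D(v)$ are held fixed, $\Phi$
is the sum of $\Psi(\m')$ and a nondecreasing function of $|\m'|$. If
$|\m^0|>m_v$, then replacing $\m$ by $\m^0$ on $D(v)$ would give a second
maximizer of $\Phi$. This contradicts Lemma~\ref{lem:flow}. So, for $L>0$,
\begin{equation}\label{eq:flowlow}
m_v\ge|\m^0|\ge\frac{W(0)-W(L)}L .
\end{equation}

By Lemma~\ref{lem:flow}, $W(L)$ is the squared distance of
Lemma~\ref{lem:energy} for $n=h-|v|+1$ and leaf budget $B+L$. For large $h$, we
have $L/\gamma\le\bar k(B+L)-\bar k(B)\le2L/\gamma$. Hence, for $r\ge r_0(L)$,
\[
\bar W:=\E W(0)\ge cq^r,\qquad \E W(L)\le Cq^{\,r-L/\gamma},
\]
with $c$ and $C$ independent of $L$. Fix $L$ so that $\E W(L)\le\bar W/16$, and
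enlarge $r_0$ so that $\bar W\ge200$.

A $1$-Lipschitz function of a standard Gaussian vector has variance at most one,
and each of its tails at distance $t$ from the mean is at most $e^{-t^2/2}$
\cite{blm}. Both $\sqrt{W(0)}$ and $\sqrt{W(L)}$ are such functions. Their means
are at least $\frac78\sqrt{\bar W}$ and at most $\frac14\sqrt{\bar W}$,
respectively. So, with probability at least $1-2e^{-\bar W/128}\ge\frac12$, we
have $W(0)\ge\frac9{16}\bar W$ and $W(L)\le\frac14\bar W$. On this event,
\eqref{eq:flowlow} gives $m_v\ge cq^r$. By \eqref{eq:kkt}, this proves (ii) for
$r\ge r_0$. For $r<r_0$, statement (ii) is trivial once $C\ge q^{r_0}$.

\emph{The lower bounds.}
We have just shown that $\E m_v\ge cq^{\ell-|v|}$ when $|v|\le\ell-r_0$. Each of
these levels thus carries an expected total flow of at least $cq^\ell$. By
\eqref{eq:kkt},
\[
\E\ip{\bb,\be}\ge\E\ip{\bu,\be}=\lambda^2\,\E\sum_v|v|\mu_v
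=\lambda^2\,\E\sum_im_i\ge chq^\ell .
\]
The last inequality of Lemma~\ref{lem:stein} now gives
$1+\E|\supp\be|\ge ch^2q^\ell$. For large $h$, it follows that
$\E|\supp\be|\ge ch^2q^\ell$ and that
$\E|\cA|\ge\E|\supp\be|/h\ge chq^\ell$. This completes the proof of (i).

\emph{The case $\lambda^2>\gamma$.}
If $v\in\cA$, then $T_v\ge\norm{\bu_{g(v)}}^2=\lambda^2|v|$. By Markov's
inequality and \eqref{eq:const}, this event has probability at most
$q^{-|v|}e^{-\theta(\lambda^2-\gamma)|v|}$. Therefore
\[
\E|\cA|\le\E|\supp\be|\le\sum_{j\ge1}je^{-\theta(\lambda^2-\gamma)j}\le C .
\]
Finally, $\E\norm{\be}^2\le\E\norm{\bb_{\supp\be}}^2\le C(1+\E|\supp\be|)$ by
the first step of Appendix~\ref{app:stein}. \qed

\end{document}
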